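\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}

\title{A Parameter-Counting Proof of the Formula for the Minimum Number of Dedicated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear time-invariant system whose non-zero coefficients are independent parameters, and in which any state may be actuated. Pequito, Kar and Aguiar showed that the minimum number of dedicated inputs giving structural controllability is $m+\beta-\alpha$, where the three terms are read from the maximum matchings and strongly connected components of the system digraph. This paper gives a short proof from first principles. One count of equations against unknowns locates the supports of the eigenvectors of a generic matrix, and it replaces the structural controllability theorem on which earlier proofs rest. The proof of the formula uses no cacti, path and cycle decompositions, or augmenting paths. It also describes all minimal input configurations, and it leads to a polynomial algorithm and to the structural controllability theorem itself.
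\end{abstract}

\section{INTRODUCTION}

In a large network one often knows which variables influence which, but not how strongly. An actuator is \emph{dedicated} when it acts on just one variable. Two design questions follow:
\begin{itemize}
\item How few dedicated actuators can control the network?
\item Which placements attain that number?
\end{itemize}
Transposing the system matrix turns them into the same questions about sensors and observability. Both were answered by Pequito, Kar and Aguiar \cite{PKA12}. The aim here is a simpler proof of their answer.

\subsection*{Problem Statement}

Let $\bar A$ be an $n\times n$ pattern of fixed zeros and free entries, with $n\geq1$. A \emph{realization} assigns non-zero real values to the free entries, independently of each other. For $S\subseteq\X=\{1,\dots,n\}$, let $B_S$ consist of the columns of the identity matrix indexed by $S$. Call $S$ \emph{feasible} if
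\begin{equation}
\dot x=Ax+B_Su
\end{equation}
is controllable for some realization $A$, that is, if the system is structurally controllable.
\begin{itemize}
\item[$\mathcal P$] Find the least size $p$ of a feasible set, and all feasible sets of that size (the \emph{minimal feasible input configurations}).
\end{itemize}
Rescaling or repeating an input does not change the range of the input matrix, so this covers every dedicated design. \hfill$\diamond$

\smallskip
The formula for $p$ is Theorem~3 of \cite{PKA12}. The proof outlined there starts from the structural controllability theorem of Lin \cite{Lin} and Shields and Pearson \cite{SP}, in its cactus form. It passes to minimum covers by state cacti, then to decompositions into stems and cycles, and then to maximum matchings. See \cite{PKA16} for the journal version and \cite{Liu,CD} for related uses of matchings. The shortest earlier route that I know is through Olshevsky \cite[Prop.~3.3]{Ols}, who credits \cite{PKA16,CD}. It quotes the structural controllability theorem and its matching form, and expresses $p$ as a minimum over all matchings. An augmenting path argument then restricts the minimum to maximum matchings.

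These routes leave the main difficulty inside the quoted theorem. Indeed, the formula for $p$ implies that theorem in a few lines (Corollary~\ref{cor:lin}). Other proofs of the structural controllability theorem appear in \cite{GS,HM,May,Linn}, and Murota \cite{Mur} treats it through algebraic independence and the irreducibility of determinants.

The contribution of this paper is a proof of the formula that includes this difficult part and settles it in one paragraph (Lemma~\ref{lem:support}). An eigenvalue and a normalized eigenvector with support $W$ carry $|W|$ unknowns, so they cannot determine more than $|W|$ independent entries of the matrix. Working with eigenvectors also removes the augmenting paths, since one only needs to extend a set of independent rows to a basis.

The other ingredients are borrowed. Algebraically independent entries and the separate treatment of zero and non-zero modes are standard \cite{Mur}. The statement of Lemma~\ref{lem:support} is an eigenvector form of the classical fact that reachability from the inputs generically excludes non-zero uncontrollable modes \cite{HM,Mur}. Lemma~\ref{lem:rows} is the classical link between rank and matchings \cite{Edm}, and the final count is that of \cite{PKA12,Ols}. Counting parameters is itself a familiar method: Shitov \cite{Shi} counts transcendence degrees for spectra of zero patterns, and incidence sets of vectors with a fixed support occur in \cite{HL}. I do not know of an earlier proof of the formula by this count, but I could not consult the texts of \cite{GS,HM,May,Linn} and claim no priority over them.

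Section~II fixes terminology and states two lemmas. Section~III states the results, Section~IV works through an example, and Section~V concludes. The proofs are in Appendix~A, except for the algorithmic one, which is in Appendix~B.

\section{PRELIMINARIES AND TERMINOLOGY}

The digraph $\mathcal D(\bar A)=(\X,\E)$ has an edge with \emph{tail} $j$ and \emph{head} $i$ whenever $\bar A_{ij}$ is free. Loops are allowed. A \emph{matching} is a set of edges with distinct tails and distinct heads, that is, a matching in the bipartite graph of tails and heads. It is \emph{maximum} if no matching has more edges. The vertices that are not heads of a matching $M$ are \emph{right-unmatched}, and they form the set $\V(M)$. The following terms come from \cite{PKA12}.

\begin{definition}
A strongly connected component (SCC) is \emph{non-top linked} if no edge enters it from outside. Let $\alpha(M)$ count the non-top linked SCCs that meet $\V(M)$. The \emph{maximum assignability index} $\alpha$ is the largest value of $\alpha(M)$ over all maximum matchings. \hfill$\square$
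\end{definition}

Since the SCCs form an acyclic digraph, every vertex can be reached from a non-top linked SCC.

\subsection{Structural Systems and Eigenvectors}

A \emph{left eigenvector} of $A$ is a non-zero $y\in\mathbb C^n$ with $y^TA=\lambda y^T$ for some $\lambda\in\mathbb C$. Its \emph{support} is $\{i:y_i\neq0\}$. Numbers are \emph{algebraically independent} if they satisfy no non-zero polynomial with rational coefficients. Two textbook facts are needed, and their proofs are recalled at the end of Appendix~A.
\begin{itemize}
\item[F1)] A pair $(A,B)$ is controllable if and only if no left eigenvector $y$ of $A$ has $y^TB=0$ \cite{Hau}.
\item[F2)] A field generated over $\mathbb Q$ by $r$ complex numbers does not contain $r+1$ algebraically independent numbers.
\end{itemize}

From now on, \emph{$A$ is a fixed realization whose $|\E|$ free entries are algebraically independent}. They can be chosen one by one, since each choice must avoid only countably many reals. Every minor of $[B_S\ AB_S\ \cdots\ A^{n-1}B_S]$ is an integer polynomial in the free entries. If it is non-zero for some realization, it is therefore non-zero for $A$. Hence F1 gives
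\begin{equation}\label{eq:test}
S\text{ is feasible}\iff
\begin{array}{l}
S\text{ meets the support of}\\
\text{every left eigenvector of }A.
\end{array}
\end{equation}

\begin{lemma}[Supports of Non-Zero Modes]\label{lem:support}
Let $W$ be the support of a left eigenvector of $A$ whose eigenvalue is non-zero. Then no edge enters $W$ from outside. \hfill$\square$
\end{lemma}

\subsection{Relation between Maximum Matchings and Row Bases}

The left eigenvectors with eigenvalue zero are the linear dependencies among the rows, and these are governed by matchings.

\begin{lemma}\label{lem:rows}
Let $R,S\subseteq\X$.
\begin{itemize}
\item[1)] The rows of $A$ indexed by $R$ are linearly independent if and only if $R$ is the set of heads of a matching.
\item[2)] The rows of $A$ outside $S$ are linearly independent if and only if $S\supseteq\V(M)$ for some maximum matching $M$. \hfill$\square$
\end{itemize}
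\end{lemma}

\section{MAIN RESULTS}

Throughout this section $\bar A$ is an arbitrary pattern, as in problem $\mathcal P$. The two lemmas turn \eqref{eq:test} into a condition on the digraph.

\begin{theorem}\label{thm:feasible}
A set $S\subseteq\X$ is feasible if and only if
\begin{itemize}
\item[a)] $S\supseteq\V(M)$ for some maximum matching $M$, and
\item[b)] $S$ meets every non-top linked SCC. \hfill$\square$
\end{itemize}
\end{theorem}

\subsection*{Minimum Number of Dedicated Inputs}

Minimizing over these sets gives the main theorem of \cite{PKA12}, together with all the minimizers.

\begin{theorem}[Minimum Number of Dedicated Inputs]\label{thm:main}
Let $m$ be the number of right-unmatched vertices of a maximum matching, $\beta$ the number of non-top linked SCCs, and $\alpha$ the maximum assignability index. Then
\begin{equation}\label{eq:main}
p=m+\beta-\alpha.
\end{equation}
The minimal feasible input configurations are exactly the sets obtained as follows: take a maximum matching $M$ with $\alpha(M)=\alpha$, and add to $\V(M)$ one vertex from each non-top linked SCC that it misses. \hfill$\square$
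\end{theorem}

For a strongly connected digraph, \eqref{eq:main} reads $p=\max\{m,1\}$. The formula also contains the theorem that earlier proofs quote.

\begin{corollary}[\cite{Lin,SP}]\label{cor:lin}
Let $\bar B$ be any $n\times q$ pattern. Add $q$ input vertices to $\mathcal D(\bar A)$, with an edge from input $j$ to state $i$ whenever $\bar B_{ij}$ is free. Then $(\bar A,\bar B)$ has a controllable realization if and only if some matching has every state as a head and every state can be reached from an input. \hfill$\square$
\end{corollary}

\subsection*{Minimal Feasible Input Configurations}

Theorem~4 of \cite{PKA12} describes the minimizers relative to one maximum matching $M^*$. Write $\V(M^*)=\{v_1,\dots,v_m\}$. For $j\leq m$, let $\Theta^j$ be the set of $x$ for which $(\V(M^*)\setminus\{v_j\})\cup\{x\}$ is the right-unmatched set of a maximum matching. For $m<j\leq p$, let $\Theta^j$ be the union of the non-top linked SCCs.

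\begin{theorem}[Constrained Partitions]\label{thm:partition}
A set $S$ of $p$ states is a minimal feasible input configuration if and only if it has an ordering $s_1,\dots,s_p$ such that
\begin{itemize}
\item[i)] $s_j\in\Theta^j$ for every $j$,
\item[ii)] $\{s_1,\dots,s_m\}=\V(M)$ for some maximum matching $M$,
\item[iii)] $S$ meets every non-top linked SCC. \hfill$\square$
\end{itemize}
\end{theorem}

In \cite{PKA12}, condition ii) is worded in terms of roots of distinct minimal stems. I read it as saying that the first $m$ states are the roots of the stems of a single maximum matching, and Theorem~\ref{thm:partition} covers that reading only. Theorem~\ref{thm:main} does not depend on this point.

\begin{theorem}[Complexity]\label{thm:complexity}
In time polynomial in $n$ one can
\begin{itemize}
\item[1)] compute $p$ and a minimal feasible input configuration;
\item[2)] compute the sets $\Theta^j$;
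\item[3)] decide whether a given set $P$ lies in a minimal feasible input configuration, and hence build any such configuration one state at a time. \hfill$\square$
\end{itemize}
\end{theorem}

\section{AN ILLUSTRATIVE EXAMPLE}

The six-agent network of \cite{PKA12} has the pattern
\[
\bar A=\begin{bmatrix}
\times&0&0&0&0&0\\
0&\times&0&0&0&0\\
\times&\times&0&\times&0&0\\
0&0&\times&0&\times&\times\\
0&0&0&\times&0&0\\
0&0&0&\times&0&0
\end{bmatrix}.
\]

\noindent\textbf{Step 1} The non-top linked SCCs are $\{1\}$ and $\{2\}$, so $\beta=2$. By Lemma~\ref{lem:support}, a non-zero mode has support $\{1\}$, $\{2\}$, $\{1,2\}$ or $\X$. The support $\{3,4,5,6\}$, for instance, offers four unknowns against six equations.

\noindent\textbf{Step 2} A row basis consists of row $4$ and any three other rows that do not include both $5$ and $6$. Thus $m=2$, and the right-unmatched sets of maximum matchings are the pairs in $\{1,2,3,5,6\}$ that meet $\{5,6\}$.

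\noindent\textbf{Step 3} Such a pair can contain $1$ or $2$, but not both. Hence $\alpha=1$ and $p=3$. The minimal configurations are $\{1,2,5\}$ and $\{1,2,6\}$, as found in \cite{PKA12}.

\section{CONCLUSIONS AND FURTHER RESEARCH}

The formula $p=m+\beta-\alpha$ follows from asking which sets meet the support of every left eigenvector of one generic matrix. Extension to a row basis handles the eigenvalue zero, and a parameter count handles all the others. The count relies on each parameter occurring in only one column. It would be useful to know how far it extends to models with shared parameters, such as symmetric or Laplacian dynamics.

\section*{APPENDIX A}

The first four proofs below establish the main theorem.

\subsection*{Proof of Lemma \ref{lem:support}}

Let $y^TA=\lambda y^T$ with $\lambda\neq0$, where $y$ has support $W$ and is scaled so that one entry equals $1$. Let $N$ be the set of tails of the edges with head in $W$. Column $j$ gives the equation
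\begin{equation}\label{eq:column}
\sum_{i\in W}y_iA_{ij}=\lambda y_j .
\end{equation}
For $j\in W$ the right side is non-zero, so $W\subseteq N$.

For each $j\in N$, choose one free entry $A_{ij}$ with $i\in W$ and solve \eqref{eq:column} for it. The other chosen entries lie in other columns, so they do not occur in this equation. Thus all $|\E|$ free entries lie in the field generated by the $|\E|-|N|$ unchosen ones, by $\lambda$, and by the $|W|-1$ remaining non-zero entries of $y$. By F2,
\[
|\E|\leq|\E|-|N|+|W|.
\]
So $|N|\leq|W|$, and therefore $N=W$. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:rows}}

1) The rows in $R$ are independent, over $\mathbb R$ or $\mathbb C$, exactly when $\det A_{R,J}\neq0$ for some set $J$ of $|R|$ columns. This determinant has one signed monomial for each matching with heads $R$ and tails $J$. The monomials are distinct, so by algebraic independence their sum is non-zero exactly when such a matching exists.

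2) By 1), the head sets of maximum matchings are the largest independent sets of rows, that is, the row bases. A set of rows is independent exactly when it lies in a row basis. Now take complements. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:feasible}}

Apply \eqref{eq:test}. The set $S$ meets the support of every left eigenvector with eigenvalue zero exactly when the rows outside $S$ are independent. By Lemma~\ref{lem:rows}, this is condition a).

Let $W$ be the support of any other left eigenvector. By Lemma~\ref{lem:support}, $W$ contains every vertex from which it can be reached, so it contains a non-top linked SCC. Thus b) ensures that $S$ meets $W$.

Finally, let $C$ be a non-top linked SCC. The rows in $C$ vanish outside the columns in $C$. Hence a left eigenvector of $A_{C,C}$, padded with zeros, is a left eigenvector of $A$ supported within $C$. So b) is necessary. \hfill$\blacksquare$

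\subsection*{Proof of Theorem \ref{thm:main}}

Fix a maximum matching $M$. The SCCs are disjoint, so the smallest sets that contain $\V(M)$ and satisfy b) consist of $\V(M)$ and one vertex from each of the $\beta-\alpha(M)$ non-top linked SCCs that it misses. Their size is $m+\beta-\alpha(M)$. By Theorem~\ref{thm:feasible}, minimizing over $M$ gives both assertions. \hfill$\blacksquare$

\subsection*{Proof of Corollary \ref{cor:lin}}

Regard the set $U$ of inputs as $q$ further states, with the pattern
\[
\begin{bmatrix}\bar A&\bar B\\0&0\end{bmatrix},
\]
and let $p,m,\beta,\alpha$ refer to this pattern. For any realization $(A',B')$, the left eigenvectors that vanish on $U$ are the non-zero vectors $(y,0)$ with $y^TA'=\lambda y^T$ and $y^TB'=0$. By F1, a controllable realization exists exactly when $U$ is feasible. The rows in $U$ are zero, so every feasible set contains $U$, and the condition becomes $p=q$.

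Since $m\geq q$ and $\beta\geq\alpha$, formula \eqref{eq:main} turns this into $m=q$ and $\beta=\alpha$. The first equality is the matching condition. Each input is a non-top linked SCC, so $m=q$ forces $\alpha=q$. The second equality then says that there are no other non-top linked SCCs, which is the reachability condition. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{thm:partition}}

Conditions ii) and iii) give feasibility by Theorem~\ref{thm:feasible}. Conversely, by Theorem~\ref{thm:main}, a minimal configuration satisfies iii) and consists of some $\V(M)$ and $p-m$ vertices of non-top linked SCCs. List the latter last. It remains, when $m>0$, to order $\V(M)$ so that i) holds. This is an instance of Brualdi's basis exchange \cite{Bru}, and the usual determinant argument proves it.

By Lemma~\ref{lem:rows}, $A$ has rank $n-m$. Let the rows of the $m\times n$ matrix $Y$ be a basis of its left kernel. For a set $T$ of $m$ columns, the submatrix $Y_T$ is invertible exactly when no non-zero vector of that kernel vanishes on $T$. By Lemma~\ref{lem:rows}, this means that $T$ is the right-unmatched set of a maximum matching.

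We may therefore choose the basis so that column $v_j$ of $Y$ is the $j$th unit vector, for every $j$. Replacing this column by column $x$ in $Y_{\V(M^*)}$ gives determinant $\pm Y_{j,x}$, so $Y_{j,x}\neq0$ implies $x\in\Theta^j$. Since $\det Y_{\V(M)}\neq0$, its expansion has a non-zero term $\pm\prod_jY_{j,s_j}$. This is the required ordering. \hfill$\blacksquare$

\subsection*{Proofs of the Textbook Facts}

F1) By the Kalman rank condition, controllability fails exactly when the space $\{y\in\mathbb C^n:y^TA^kB=0\text{ for all }k\geq0\}$ is non-zero. This space is invariant under $A^T$, so it is non-zero exactly when it contains a left eigenvector. A left eigenvector belongs to it exactly when $y^TB=0$.

F2) Let $t=(t_1,\dots,t_r)$ be the generators. Write any $r+1$ elements of the field as $a_i=f_i(t)/g(t)$, where the polynomials have rational coefficients and degree at most $d$. The $(D+1)^{r+1}$ products $g(t)^{(r+1)D}\prod_ia_i^{k_i}$, with $0\leq k_i\leq D$, lie in the rational span of at most $(d(r+1)D+1)^r$ monomials in $t$. For large $D$ they are therefore linearly dependent over $\mathbb Q$. Dividing by the power of $g(t)$ gives a non-zero polynomial relation among the $a_i$. \hfill$\blacksquare$

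\section*{APPENDIX B}

The procedures below use only the pattern $\bar A$. They call the standard polynomial algorithms for SCCs \cite{Tar} and for maximum bipartite matchings \cite{HK}. Reductions of problem $\mathcal P$ to matching computations are known \cite{PKA16,Ols,AKLP}, and the auxiliary vertices in part 1) follow that work. No better running time is claimed.

\subsection*{Proof of Theorem \ref{thm:complexity}}

1) For each non-top linked SCC, add a new vertex with an edge to every vertex of that SCC. Compute a maximum matching $M'$ of the enlarged digraph. A maximum matching of $\mathcal D(\bar A)$ that attains $\alpha$ can be extended by $\alpha$ new edges, so $|M'|\geq n-m+\alpha$.

Suppose $M'$ has $k$ new edges, and let $M$ consist of its other edges. Then $\V(M)\subseteq\X$ has $n-|M'|+k$ elements and meets at least $k$ non-top linked SCCs. Add one vertex from each of those that it misses. The resulting set $S$ satisfies b), and
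\[
|S|\leq n-|M'|+\beta\leq m+\beta-\alpha=p .
\]
By Lemma~\ref{lem:rows}, the rows outside $S$ are independent, so $S$ also satisfies a). Hence $S$ is feasible and $|S|=p$.

2) For $j\leq m$ and $x\in\X$, put $T=(\V(M^*)\setminus\{v_j\})\cup\{x\}$. Then $x\in\Theta^j$ exactly when $|T|=m$ and a matching of size $n-m$ remains after the edges with head in $T$ are deleted. This takes at most $mn$ matching computations. The other sets $\Theta^j$ are read from the SCCs.

3) Set the rows in $P$ to zero. Every feasible set of the new pattern contains $P$. If $S\supseteq P$ and $y$ vanishes on $S$, the change does not affect $y^TA$. By \eqref{eq:test}, the feasible sets of the new pattern are thus exactly the feasible sets of $\bar A$ that contain $P$. So $P$ lies in a minimal configuration exactly when part 1), applied to the new pattern, returns $p$. Starting from the empty set and adding any state that preserves this property builds a minimal configuration with at most $np$ tests, and every minimal configuration can be built in this way. \hfill$\blacksquare$

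\end{document}
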